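# CONSISTENCY OF Φ-DIVERGENCE PROJECTION PURSUIT THROUGH FATOU'S LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit approximates a density by correcting an initial guess in one direction at a time. Touboul (2009) chooses the directions by minimising a Φ-divergence. His main theorem says that the density estimated at step $k$ converges almost surely to its theoretical counterpart. We give a short proof, which applies Fatou's lemma at a cluster point of the estimated directions and dominated convergence at the true direction. It covers both of his criteria and gives uniform convergence on compact sets. The printed hypotheses cannot all hold, and we state how we repair them.

## 1. Outline of the article

Projection pursuit reduces the estimation of a multivariate density to a succession of one-dimensional problems. The method goes back to Friedman, Stuetzle and Schroeder (1984) and to Huber (1985). We recall the two versions that concern us, and then describe our argument.

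### 1.1. Huber's approach

Let $f$ be the target density and $g$ the current approximation, with marginals $f_a$ and $g_a$ in the direction $a$. Huber replaces $g$ by $gf_a/g_a$, which has the marginal of $f$ and the conditional laws of $g$. He selects the direction in which the relative entropy between the two marginals is largest.

### 1.2. Touboul's approach

Touboul (2009), cited below as [T], keeps this update but minimises a Φ-divergence between $gf_a/g_a$ and $f$. The main result of [T] is its theorem 3.1: for each $k$, the estimate $\check g^{(k)}_n$ converges almost surely to the $k$-th iterate $g^{(k)}$. The theorem is restated in Touboul (2010, 2011), and we know of no other proof.

The argument of [T] ends with a brief induction, which rests on three earlier stages:

- a compactness argument among densities (lemmas A.4 and F.3 to F.6);
- the convergence of the estimated criterion, uniformly in the direction (proposition B.1);
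- the consistency of a min-max estimator (propositions 3.3 and C.1), for which the reader is sent to Broniatowski and Keziou (2009).

### 1.3. Proposal

We dispense with these three stages. A competing direction only has to be bounded from below, and Fatou's lemma does this because a divergence has a nonnegative integrand. An upper bound is needed at the true direction alone.

The underlying scheme is classical. It is that of Wald (1949), in the form known as epi-convergence (Dupačová and Wets, 1988). Minimum divergence estimation from a kernel estimate goes back to Beran (1977), and Al Mohamad (2015) proves consistency for a kernel version of the dual criterion. Our contribution is to show that this scheme, with the truncation already present in [T], gives the whole theorem.

Our hypotheses differ from the printed ones in two respects, both discussed in Annex C.

1. Hypothesis (H1) of [T] can never hold. We replace it by the requirement that $g^{(k)}$ be well defined.
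2. [T] describes a plug-in criterion and a dual criterion. For the first we need no further hypothesis. For the second, with an arbitrary admissible truncation, we need a domination hypothesis in all directions, whereas (H3) of [T] is local. We do not prove that case under (H3) alone. We do show that a suitable truncation removes the need for any domination, so that no density and no divergence is excluded.

The proof of the theorem consists of lemma A.1 and the first proof of Annex D. The rest of the annexes examines the hypotheses.

## 2. The algorithm

### 2.1. The model

Let $d\ge2$ and let $S$ be the unit sphere of $\mathbb R^d$. For $b\in S$ and a vector $Z$ with density $u$, we write $u_b$ for the density of $b^\top Z$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\varphi(1)=0$. Put
$$\Phi(q,f)=\int\varphi(q/f)\,f,\qquad \psi(t)=\varphi^*(\varphi'(t))=t\varphi'(t)-\varphi(t).$$
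The function $\psi$ is continuous and $\psi(1)=0$. By convexity, $\psi$ is increasing and $\psi\ge-\varphi(0)$.

The algorithm starts from $g^{(0)}=g$. In [T] this density is elliptical, which plays no role here. At step $k$ we write $u=g^{(k-1)}$ and
$$q_b(x)=u(x)\frac{f_b(b^\top x)}{u_b(b^\top x)},\qquad r_b=\frac{q_b}{f},\qquad D(b)=\Phi(q_b,f).$$
Then $a_k$ is a minimiser of $D$, and $g^{(k)}=q_{a_k}$. Rescaling $b$ does not change $q_b$, so nothing is lost by working on $S$.

### 2.2. Stochastic outline of the algorithm

Let $X_1,X_2,\dots$ be independent with density $f$. Let $f_m$ and $f_{b,m}$ be the Gaussian kernel estimates of $f$ and $f_b$ built from $X_1,\dots,X_m$.

Step $k$ also uses positive estimates $u_m$ of $u$ and $u_{b,m}$ of $u_b$. At the first step these may be $g$ and $g_b$. Afterwards we allow both choices described in [T]:

- $u_m$ and $u_{b,m}$ are kernel estimates from a sample with density $u$ (section 2.2 of [T]);
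- $u_m$ is the previous output $\check g_m^{(k-1)}$, and $u_{b,m}$ is its marginal or a kernel estimate (section 3.1.2 of [T]).

We put
$$q_{b,m}(x)=u_m(x)\frac{f_{b,m}(b^\top x)}{u_{b,m}(b^\top x)},\qquad r_{b,m}=\frac{q_{b,m}}{f_m}.$$

Given thresholds $\theta_m\to0$, positive and possibly depending on the step, the criteria are computed on the retained region $A_m=\{f_m\ge\theta_m\}$. Let $\mathbb P_n$ be the empirical measure of the $n$ observations that fall in $A_m$. Let $p_m$ be the probability density proportional to $f_m1_{A_m}$.

The *plug-in criterion* (section 2.2 of [T]) is
$$D_m(b)=\int\varphi(r_{b,m})\,p_m .$$
The *dual criterion* (written $\int M(b,b,x)\,d\mathbb P_n$ in section 3.1.2 of [T]) is
$$\int r_{b,m}\varphi'(r_{b,m})\,p_m-\int\psi(r_{b,m})\,d\mathbb P_n=D_m(b)+\Delta_m(b),$$
where
$$\Delta_m(b)=\int\psi(r_{b,m})\,p_m-\int\psi(r_{b,m})\,d\mathbb P_n .$$

Finally, $\check a_k$ is a measurable minimiser over $S$ of the chosen criterion, up to an error that tends to zero, and $\check g_m^{(k)}=q_{\check a_k,m}$.

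## 3. Results

### 3.1. Hypotheses

The hypotheses refer to a given step. We write $y_m=\sup|f_m-f|$.

**(A0)** The functions $f$, $g$, $(b,t)\mapsto f_b(t)$ and $(b,t)\mapsto u_b(t)$ are positive and continuous.

**(A1)** $D$ has a finite minimum, and all its minimisers $a$ give the same density $q_a$.

**(A2)** Almost surely, $y_m\to0$, while $f_{b,m}(t)\to f_b(t)$ and $u_{b,m}(t)\to u_b(t)$ uniformly on compact subsets of $S\times\mathbb R$. If $u_m$ is a kernel estimate, it converges almost surely to $u$, uniformly on compact sets.

**(A3)** There is a constant $C$ such that, almost surely and for all large $m$,
$$y_m\le\theta_m/2\qquad\text{and}\qquad\varphi(r_{b,m})\le\varphi(r_b)+C\ \text{ on }A_m,\text{ for all }b\in S.$$

**(A4)** With $R=\sup_{b\in S}r_b$, we have $\int\psi(R+c)\,f<\infty$ for every $c\ge1$.

Hypothesis (A1) is what gives a meaning to $g^{(k)}$. Hypotheses (A0), (A2) and (A3) weaken standing assumptions of [T]. In particular, (A3) asks only for a one-sided bound where [T] asks for an error $o(\theta_m^2)$.

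### 3.2. Convergence at the $k$-th step

Our main statement is the theorem of [T], with a stronger mode of convergence.

**Theorem 3.1.** *Assume (A0) to (A3) at steps $1,\dots,k$, together with (A4) if the dual criterion is used. Then, with probability one, every cluster point of $\check a_k$ minimises $D$, and*
$$\check g_m^{(k)}\longrightarrow g^{(k)}\quad\text{uniformly on compact sets.}$$

**Remark 3.1.** The convergence thus holds at every point. By Scheffé's lemma it also holds in $L^1$ whenever the $\check g_m^{(k)}$ are densities. The proof shows that $n/m\to1$, so the limit may equally be indexed by $n$, as in [T].

### 3.3. Two complements

Neither complement is used in the proof of the theorem. The first says that (A3) can always be met and that (A4) can be avoided. It applies to each step in turn.

**Proposition 3.1.** *Assume (A0) to (A2) at step $k$, and that $u_m\to u$ almost surely, uniformly on compact sets. Then there are deterministic thresholds $\theta_m\to0$ for which (A3) holds and the conclusion of theorem 3.1 holds for both criteria, without (A4).*

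The second treats the recursion with exact marginals, without assuming that these marginals converge.

**Proposition 3.2.** *At each step, let $u_m$ be the previous output, let $u_{b,m}$ and $f_{b,m}$ be the exact marginals of $u_m$ and $f_m$, and use the plug-in criterion.*

*(i) If $f$ and $g$ are positive and (A1) and (A3) hold at steps $1,\dots,k$, then $\check g_m^{(k)}\to g^{(k)}$ in $L^1$ almost surely.*

*(ii) Suppose also that (A0) holds, that $f_{b,m}$ converges as in (A2), that $g$ is Gaussian, and that $a_1,\dots,a_k$ are unique up to sign and linearly independent. Then the convergence is also uniform on compact sets.*

## Conclusion

At a fixed step, the consistency of the algorithm follows from the nonnegativity of $\varphi$, the compactness of the sphere and the convergence of the kernel estimates. The dual criterion requires, in addition, only that the term $\Delta_m$ vanish. Letting $k$ tend to infinity is a different question, and example C.1 shows that $g^{(k)}$ need not approach $f$.

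## Annex A. Reminders

We use the following standard form of dominated convergence for samples.

**Lemma A.1.** *Let $Z_1,Z_2,\dots$ be independent with law $Q$ on $\mathbb R^d$, let $Q_m$ be their empirical measures, and let $H\ge0$ be $Q$-integrable. The following holds on a single event of probability one. Whenever Borel functions $v_m$ satisfy $|v_m|\le H$ and converge uniformly on compact sets to a continuous $v$, we have $\int v_m\,dQ_m\to\int v\,dQ$. The same is true along subsequences.*

*Proof.* Let $\chi_N$ be continuous with compact support, with values in $[0,1]$, and equal to $1$ on the ball of radius $N$. Almost surely, $Q_m\to Q$ weakly (Varadarajan, 1958), and the strong law of large numbers holds for every function $H(1-\chi_N)$. On this event $\int v_m\chi_N\,dQ_m\to\int v\chi_N\,dQ$. Hence
$$\limsup_m\Big|\int v_m\,dQ_m-\int v\,dQ\Big|\le2\int H(1-\chi_N)\,dQ,$$
and the right side tends to zero as $N\to\infty$. ∎

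## Annex B. Study of the sample

We check (A2) for Gaussian kernel estimates. Assume (A0), let $f$ be uniformly continuous, and let the bandwidth satisfy $h_m\to0$ and $mh_m^d/\log m\to\infty$. Under these conditions, corollary 1 of Einmahl and Mason (2005) states that $y_m\to0$ almost surely.

The one-dimensional kernel is a mixture of indicators of intervals, with total weight at most $1/h_m$. Moreover, the empirical frequencies of the slabs $\{s\le b^\top x\le t\}$ differ from their probabilities by $O(\sqrt{\log m/m})$, uniformly and almost surely (Vapnik and Chervonenkis, 1971). Since $d\ge2$, it follows that
$$\sup_{b,t}|f_{b,m}(t)-Ef_{b,m}(t)|=O\Big(\sqrt{\log m/(mh_m^2)}\Big)\to0 .$$
The mean $Ef_{b,m}$ is the convolution of $f_b$ with a shrinking Gaussian. By (A0), it converges to $f_b$ uniformly on compact subsets of $S\times\mathbb R$. The same reasoning applies to a sample from a uniformly continuous $u$.

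In [T] the estimates are recomputed from the retained points. The proof of theorem 3.1 covers this variant without change, provided that $y_m$ bounds the errors of both estimates of $f$.

The integral in the criterion must be truncated as well as the sample. Otherwise, for Gaussian $g$ and small $h_m$, the first $\chi^2$ criterion would be infinite in every direction.

## Annex C. Discussion of the hypotheses

### C.1. Hypotheses (A0) and (A1)

[T] assumes that $f$ and $g$ are positive. Its annex B takes the kernel estimates to converge uniformly, and this is used uniformly in the direction. As these estimates are continuous, so are their limits. A continuous marginal of a positive continuous density is positive. This gives (A0).

Hypothesis (H1) of [T] requires a strict gap between $\mathbf PM(c,a)$ and $\mathbf PM(a_k,a)$ whenever $c$ is away from $a_k$. The two are equal for $c=2a_k$, so (H1) cannot hold. Its purpose is to identify $a_k$, and (A1) is weaker than the uniqueness of $a_k$ up to scale.

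We make no use of (H2), of (H4) to (H9), or of the assumption that Φ dominates the $L^1$ distance.

### C.2. Hypotheses (A2) and (A3)

Annex B of [T] assumes that $y_m$ is $o(\theta_m^2)$. It assumes the same of $|\varphi(r_{b,m})-\varphi(r_b)|$ and $|\varphi'(r_{b,m})-\varphi'(r_b)|$, uniformly in $b$ and $x$. The first two conditions give (A3) with $C=1$.

The convergence of the marginals in (A2) is used only to obtain relation (D.1) below. The third condition of [T] gives (D.1) directly, because $\varphi'$ has a continuous inverse and $q_{b,m}=r_{b,m}f_m$. Under the conditions of [T], theorem 3.1 therefore applies whichever estimates of the marginals are used.

### C.3. Hypothesis (A4)

The divergences used in [T] are power divergences of index $\gamma>0$, the relative entropy being the case $\gamma=1$. For these, $\psi(t)=(t^\gamma-1)/\gamma$, and (A4) reads $\int R^\gamma f<\infty$. Hypothesis (H3) of [T] gives the same bound with the supremum taken over a neighbourhood of $a_k$. If the search is confined to a closed such neighbourhood, our proof applies with it in place of $S$.

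For a search over all directions, the proof of proposition B.1 in [T] deduces a uniform limit from the pointwise law of large numbers. Broniatowski and Keziou (2009) assume that uniform limit as their condition (c.2). Hypothesis (A4), or proposition 3.1, fills this gap.

### C.4. Why $k$ stays fixed

The next example satisfies (A0) and (A1) at every step. It contradicts proposition C.2 of [T], which asserts $g^{(k)}\to f$ and underlies theorem 3.4 of [T].

**Example C.1.** Take $d=2$, $\varphi(t)=(t-1)^2/2$ and $g=\phi\otimes\phi$, where $\phi$ is the standard normal density. Let $v$ be a continuous density supported in $[-L,L]$ and let $w$ be a Laplace density, both centred with variance one. Put $f=(g+v\otimes w)/2$, which has the mean and covariance of $g$.

Let $u$ be either $g$ or $f_{e_1}\otimes\phi$. Then $u/g$ is bounded above and away from zero, and $q_{e_1}=f_{e_1}\otimes\phi$. As $r_{e_1}$ is bounded, $D(e_1)<\infty$.

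Now let $b\ne\pm e_1$, and let $(t,s)$ be the coordinates along $b$ and orthogonally to it. For positive constants $c_i$, we have $q_b\ge c_1f_b(t)\phi(s)$ and $f_b(t)\ge c_2e^{-c_3|t|}$. Outside the strip $|x_1|\le L$ we have $f=\phi(t)\phi(s)/2$. For each $t$, this strip removes an interval of values of $s$ of fixed length. Therefore
$$\int\frac{q_b^2}{f}\ge c_4\int\frac{f_b(t)^2}{\phi(t)}\,dt=\infty ,$$
and $D(b)=\infty$. It follows that $g^{(k)}=f_{e_1}\otimes\phi\ne f$ for every $k\ge1$.

## Annex D. Proofs

**Proof of theorem 3.1.** We argue by induction on $k$, on an event of probability one where (A2), (A3) and lemma A.1 hold. Let $b_m\to b$ be any convergent sequence in $S$. It may depend on the sample and be indexed by a subsequence.

*The ratios.* We have $u_m\to u$ uniformly on compact sets. This is trivial if $u_m=g$, and otherwise follows from (A2) or from the induction hypothesis. All limits being positive and continuous, (A2) gives
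$$q_{b_m,m}\to q_b\quad\text{and}\quad r_{b_m,m}\to r_b\quad\text{uniformly on compact sets.}\tag{D.1}$$

*The truncation.* Since $y_m$ and $\theta_m$ tend to zero, every compact set is eventually contained in $A_m$. On $A_m$ we have $f\ge\theta_m-y_m\ge y_m$, so $f_m\le2f$. By dominated convergence, $\int_{A_m}f_m\to1$. Hence $p_m\to f$ pointwise, and $p_m\le3f$ for large $m$. Lemma A.1 applied to $1_{A_m}$ gives $n/m\to1$.

*The two bounds.* As $\varphi\ge0$, Fatou's lemma gives
$$\liminf_m D_m(b_m)\ge D(b).\tag{D.2}$$
By (A3), the integrand of $D_m(a_k)$ is at most $3(\varphi(r_{a_k})+C)f$, which is integrable by (A1). Dominated convergence gives
$$D_m(a_k)\to D(a_k).\tag{D.3}$$

*The dual term.* This paragraph is needed only for the dual criterion. Fix $c\ge1$ with $\varphi(c)>\varphi(0)+C$. If $s\ge t+c$, convexity gives
$$\varphi(s)-\varphi(t)\ge\varphi(s-t)-\varphi(0)>C.$$
Thus (A3) forces $r_{b_m,m}\le R+c$ on $A_m$, and there
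$$|\psi(r_{b_m,m})|\le H:=\varphi(0)+\psi(R+c).$$
By (A4), $\int Hf<\infty$. Both integrals in $\Delta_m(b_m)$ therefore tend to $\int\psi(r_b)f$. For the first we use dominated convergence. For the second we use lemma A.1 with $v_m=\psi(r_{b_m,m})1_{A_m}$, and $n/m\to1$. So $\Delta_m(b_m)\to0$, and (D.2) and (D.3) hold for the dual criterion too.

*Conclusion.* Since $S$ is compact, any subsequence has a further subsequence along which $\check a_k$ tends to some $b$. The criterion at $\check a_k$ is at most its value at $a_k$, up to $o(1)$. By (D.2) and (D.3), $D(b)\le D(a_k)$. So $b$ minimises $D$, and $q_b=g^{(k)}$ by (A1). By (D.1), $\check g_m^{(k)}\to g^{(k)}$ uniformly on compact sets along this subsequence. The limit does not depend on the subsequence, so the whole sequence converges. ∎

**Proof of proposition 3.1.** Choose levels $t_j\downarrow0$, smaller than $1/2$ and than $\sup f$, such that each set $\{f=t_j\}$ is negligible. Only countably many levels are excluded.

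Consider first the constant threshold $t_j$. As a uniform limit of the $f_m$, the density $f$ vanishes at infinity, so $K=\{f\ge t_j/2\}$ is compact. Almost surely, $A_m\subset K$ for large $m$, and $r_{b,m}\to r_b$ uniformly on $S\times K$.

For each $\varepsilon>0$, the set $A_m$ eventually lies between $\{f\ge t_j+\varepsilon\}$ and $\{f\ge t_j-\varepsilon\}$. Hence $p_m\,dx$ and $\mathbb P_n$ both converge weakly to the law of $X_1$ given $f(X_1)\ge t_j$. The functions $\psi(r_b)$, $b\in S$, form a compact subset of the continuous functions on $K$, so $\sup_b|\Delta_m(b)|\to0$.

Almost surely, then, the three quantities
$$y_m,\qquad\sup_{S\times A_m}|\varphi(r_{b,m})-\varphi(r_b)|,\qquad\sup_{b\in S}|\Delta_m(b)|$$
are at most $t_j^3$ for all large $m$. Choose increasing integers $m_j$ such that this fails for some $m\ge m_j$ with probability at most $2^{-j}$. Put $\theta_m=t_j$ for $m_j\le m<m_{j+1}$.

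By the Borel–Cantelli lemma, the three quantities are eventually at most $\theta_m^3$. This gives (A3). It also gives $\sup_b|\Delta_m(b)|\to0$, which replaces the only paragraph of the preceding proof that uses (A4). ∎

**Proof of proposition 3.2.** (i) By (A3) and Scheffé's lemma, $f_m\to f$ in $L^1$. By induction, $u_m\to u$ in $L^1$. Given $b_m\to b$, choose rotations $O_m\to I$ with $O_mb=b_m$.

Rotations act continuously on $L^1$, so $u_m\circ O_m\to u$ and $f_m\circ O_m\to f$ in $L^1$. The marginals of these densities along $b$ are $u_{b_m,m}$ and $f_{b_m,m}$, which therefore converge in $L^1$ to $u_b$ and $f_b$.

Any subsequence has a further subsequence along which these convergences hold almost everywhere. Along it, $q_{b_m,m}\circ O_m\to q_b$ almost everywhere. These functions are densities, so Scheffé's lemma shows that $q_{b_m,m}\to q_b$ in $L^1$.

This replaces (D.1). It gives (D.2) and (D.3) by passing to almost everywhere convergent subsequences, and we conclude as for theorem 3.1.

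(ii) Passing to a subsequence and adjusting the signs of the $a_j$, we may assume that $\check a_j\to a_j$ for $j\le k$. By linear independence, there is a convergent sequence of vectors $v_m$ with $\check a_j^\top v_m=0$ for $j<k$ and $\check a_k^\top v_m=1$.

On each line parallel to $v_m$, the density $u_m$ is a multiple of $g$. Hence $u_{\check a_k,m}$ is a mixture of normal densities with the common variance $1/(v_m^\top\Sigma^{-1}v_m)$, where $\Sigma$ is the covariance of $g$. These mixtures have a common Lipschitz constant. By (i) they converge in $L^1$ to $u_{a_k}$, and so they converge uniformly.

The other two factors of $\check g_m^{(k)}$ converge uniformly on compact sets, $u_m$ by induction and $f_{\check a_k,m}$ by assumption. The result follows. ∎
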